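\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\T}{{\top}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
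\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{A Short Proof of the Oracle Property for Federated High-Dimensional Tail Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated tail index regression lets several clients share their scarce extreme observations while keeping their own coefficients. Geng, Peng, Zou and Cui proposed an estimator with sparsity and fusion penalties for this problem and derived its oracle property by symmetrization, contraction and peeling. We give a short proof that uses none of these tools. Its only probabilistic input is Bernstein's inequality, applied to finitely many sums at the true parameter. One coordinatewise inequality then gives the $\ell_1$ and $\ell_2$ rates together, however concave the penalty is, and averaging within groups gives the oracle property. The assumptions, the orders of the tuning parameters and the rates are those of the original theorems. The argument covers every local minimizer of the oracle criterion in a fixed $\ell_1$ ball. An elementary extension covers the unconstrained global minimizer when the log-exceedances have a bounded density. Counterexamples show that the unconstrained statement can fail without such a condition, and that the constants in the two tuning parameters must be allowed to differ.
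\end{abstract}
\noindent{\bf Keywords}: Bernstein's inequality; fusion penalty; Hall class; nonconvex regularization; oracle property.

\section{Introduction}

The frequency of very large losses, claims or floods is governed by the tail index of their distribution. Tail index regression \citep{wang2009} relates this index to covariates through $\alpha(\bx)=\exp(\bx^\T\bth^*)$. Only observations above a high threshold are used to fit the model, so a single dataset with many covariates may say little about $\bth^*$.

When related datasets are held by different clients, it is natural to pool information on those coefficients that the clients have in common. \citet{geng2026} do so with one penalty for sparsity and another for differences between clients. Their main result, Theorem~3.1 of that paper, is an oracle property: the estimator computed with knowledge of which clients share each coefficient is a local minimizer of the criterion that lacks this knowledge. Their Theorem~3.2 adds convergence rates and recovery of the groups.

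Three features make the analysis look difficult. The likelihood is only approximate, its curvature varies exponentially with the parameter, and the penalties are not convex. \citet{geng2026} control the curvature by empirical process theory, using the symmetrization theorem, the contraction theorem and a peeling argument.\footnote{We rely on the account of the proof in their main text and have not seen their separate supplement.} In this paper we show that each of the three features can be handled in a few lines.

We make three contributions. First, we prove both theorems from Bernstein's inequality and calculus. All random quantities that need to be bounded are evaluated at the true parameter, and the tail approximation enters through one estimate of a survival function. The complete proof occupies Sections~\ref{sec:lemmas} and~\ref{sec:mainproof}.

Second, we simplify the treatment of the penalty. The usual argument subtracts the whole concavity of the penalty from the curvature of the loss. It therefore needs the curvature to be the larger, which the theorem does not assume. We observe that the penalty terms at the zero coefficients have a favourable sign, so all but a small fraction of them can be discarded. The remaining fraction has negligible concavity and still dominates the noise. Both rates follow from one inequality, without a cone condition.

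Third, we determine how the theorem has to be read. Its printed form uses one letter for the constants in both tuning parameters, and defines the oracle estimator as an $\arg\min$ over the whole space. Taken literally, either convention makes the statement false (Proposition~\ref{prop:examples}). We therefore allow two constants and, as is customary for nonconvex penalties, take local minimizers in a ball. No further assumption is then needed. We also prove the theorem for the unconstrained $\arg\min$ when the log-exceedances have a bounded density, again without empirical process theory.

\subsection{Related works}

The closest work on the loss function is that of \citet{sasaki2024}, who treat one dataset with exact Pareto tails and an $\ell_1$ penalty. They obtain curvature from entrywise concentration of a weighted Gram matrix, and we use the same device. Entrywise comparison of Gram matrices is familiar from \citet{vdg2009}, and multiplicative comparison of Hessians at nearby points from \citet{bach2010} and \citet{huang2012}.

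For nonconvex penalties, \citet{zhang2012} study global minimizers and \citet{loh2015} study all stationary points in an $\ell_1$ ball. From the latter we take the side constraint and the idea of testing the first-order condition against the true parameter. Their Theorem~1 requires the concavity of the penalty to be less than $4/3$ times the restricted curvature, although they show separately that the capped-$\ell_1$ penalty needs no such condition. Our Lemma~\ref{lem:rate} avoids the condition by enlarging the tuning constant.

Oracle properties for concave pairwise fusion were proved by \citet{ma2017}, and \citet{yang2019} combined fusion with sparsity across datasets. Lemma~\ref{lem:fusion} is the group-averaging argument of \citet{ma2017} in deterministic form. The extension to global minimizers uses random rounding to a lattice. This is a form of Maurey's empirical method, developed for penalized likelihood by \citet{barron2008} and \citet{chatterjee2014}. All these arguments are given in full where we need them.

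Section~\ref{sec:model} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The proofs follow in the supplementary material at the end of this document.

\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\vee$ and $\wedge$ for maximum and minimum. The $\ell_q$ norm is $\|\cdot\|_q$; for a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The restriction of $\bde$ to an index set $\cA$ is $\bde_{\cA}$. The model may change with the sample size, but constants do not, and $O(\cdot)$ is uniform over clients, observations and covariate values.

\section{Model and personalized federated estimation}\label{sec:model}

There are $K$ clients. Client $k$ holds copies of $(\bx^{(k)},y^{(k)})\in\bbR^p\times\bbR$, and all observations are independent. The conditional tails belong to the Hall class \citep{hall1982}:
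\begin{equation}\label{eq:hall}
\bbP(y^{(k)}>t\mid\bx^{(k)}=\bx)=t^{-\alpha_k(\bx)}\big\{c_{0k}(\bx)+c_{1k}(\bx)t^{-\zeta_k(\bx)}+r_k(t,\bx)\big\}.
\end{equation}
Here $\alpha_k(\bx)=\exp(\bx^\T\bth_k^*)$ is bounded away from zero and infinity, $c_{0k}\ge\underline{c_0}>0$, $|c_{1k}|\le\overline{c_1}$, $\zeta_k\ge\underline\zeta>0$, and $t^{\zeta_k(\bx)}r_k(t,\bx)\to0$ uniformly as $t\to\infty$.

Client $k$ keeps the $n_k\ge1$ observations whose response exceeds a threshold $w_k$. We number all $n=\sum_kn_k$ retained observations as $(\bx_i,y_i)$, $i\in[n]$, and let $I_k$ be the indices of client $k$. Following \citet{geng2026}, we condition throughout on which observations exceed their thresholds. The retained observations are then independent, and for $i\in I_k$ they have the law of $(\bx^{(k)},y^{(k)})$ given $y^{(k)}>w_k$.

\begin{assumption}\label{as:group}
For every $j\in[p]$ there is a partition $\cG^j_1,\dots,\cG^j_{M_j}$ of $[K]$ into groups, and $\theta^*_{kj}$ is constant in $k$ on each group.
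\end{assumption}

For $\bth=(\bth_1^\T,\dots,\bth_K^\T)^\T$, the loss and the personalized federated criterion are
\begin{align}
\cL_n(\bth)&=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\big\{\exp(\bx_i^\T\bth_k)\log(y_i/w_k)-\bx_i^\T\bth_k\big\},\nonumber\\
Q(\bth)&=\cL_n(\bth)+\frac1K\sum_{j=1}^p\sum_{k=1}^Kp_{\lambda_1}(|\theta_{kj}|)+\frac1K\sum_{j=1}^p\sum_{k<k'}p_{\lambda_2}(|\theta_{kj}-\theta_{k'j}|).\label{eq:Q}
\end{align}

\begin{assumption}\label{as:penalty}
There are constants $a,v>0$ such that (i) $p_\lambda$ is even and $p_\lambda(0)=0$; (ii) on $(0,\infty)$, $p_\lambda(t)$ is nondecreasing and $p_\lambda(t)/t$ is nonincreasing; (iii) $p_\lambda$ is differentiable away from $0$, with $p_\lambda'(0+)=\lambda$; (iv) $p_\lambda(t)+vt^2/2$ is convex; (v) $p'_\lambda(t)=0$ for $t\ge a\lambda$.
\end{assumption}

These conditions hold for SCAD \citep{fan2001} and MCP \citep{zhang2010}. By (iii) and (iv), $p_\lambda$ is continuous and $p'_\lambda(t)+vt\ge\lambda$. By (ii), $0\le p_\lambda'(t)\le p_\lambda(t)/t\le\lambda$. Hence
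\begin{equation}\label{eq:pen}
0\vee(\lambda-vt)\le p'_\lambda(t)\le\lambda\qquad(t>0).
\end{equation}

\section{Theoretical properties}\label{sec:theory}

\subsection{Oracle property and convergence rates}

List the groups of all covariates as $\cG_1,\dots,\cG_M$, so that $p\le M=\sum_jM_j\le pK$. For $\bbeta\in\bbR^M$, let $\bU\bbeta\in\bbR^{pK}$ assign the value $\beta_\ell$ to each coefficient in group $\ell$. Its block $\bU_k\bbeta$ for client $k$ is a subvector of $\bbeta$. Define $\bbeta^*$ by $\bth^*=\bU\bbeta^*$, and let $\cA$ be its support and $s_*=|\cA|$. The oracle criterion is
\begin{equation}\label{eq:F}
F(\bbeta)=L(\bbeta)+P(\bbeta),\qquad L(\bbeta)=\cL_n(\bU\bbeta),\qquad P(\bbeta)=\sum_{\ell=1}^M\frac{|\cG_\ell|}{K}p_{\lambda_1}(|\beta_\ell|).
\end{equation}

\begin{assumption}\label{as:design}
The following hold with positive constants, for all $k\in[K]$ and $i\in I_k$:
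(i) $\|\bbeta^*\|_1\le C_\beta$;
(ii) $\|\bx_i\|_\infty\le C_x$, and $\bbE(\bh^\T\bx_i)^4\le C_x$ whenever $\|\bh\|_2=1$;
(iii) the eigenvalues of $\bSig^{(k)}=\bbE\bx_i\bx_i^\T$ lie in $[C_\Sigma^{-1},C_\Sigma]$;
(iv) $\sum_{k'\in\cG_\ell}n_{k'}\ge C_G\,n$ for every $\ell$;
(v) $w_{\min}=\min_kw_k\to\infty$ and $w_{\min}^{-\underline\zeta}\le C_w\sqrt{(\log M)/n}$.
\end{assumption}

This is Assumption~3.1 of \citet{geng2026}. Let $\cG_{\max}$ and $\cG_{\min}$ be the largest and smallest group sizes, let $n_{\max}=\max_kn_k$, and put
\[
\tau=\sqrt{\frac{\log M}{n}},\qquad\gamma=\frac{\cG_{\max}}{\cG_{\min}},\qquad
\varrho_n=\frac{\sqrt{n_{\max}\log(pK)}}{n}\ \vee\ \tau\ \vee\ \frac{n_{\max}}{n}\gamma^2s_*\tau .
\]
The tuning parameters are
\begin{equation}\label{eq:tuning}
\lambda_1=c\,\frac{K}{\cG_{\min}}\,\tau,\qquad\lambda_2=\lambda_1+c'\,\frac{K}{\cG_{\min}}\,\varrho_n .
\end{equation}
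Let $d_{\min}$ be the smallest gap between the true values on two groups of the same covariate, with $d_{\min}=\infty$ if there is no such pair.

Fix any constant $R>C_\beta$ and let $\cB_R=\{\bbeta:\|\bbeta\|_1\le R\}$. An \emph{oracle estimator} is any local minimizer $\widehat\bbeta$ of the restriction of $F$ to $\cB_R$. At least one exists, by compactness. In the theorems below, $c$, $C$ and $c'$ are any sufficiently large constants, chosen in this order. How large they must be depends only on $R$, on the constants in the assumptions, and on the earlier choices.

\begin{theorem}[Oracle property]\label{thm:oracle}
Let Assumptions~\ref{as:group}, \ref{as:penalty} and~\ref{as:design} hold, and choose $\lambda_1,\lambda_2$ by \eqref{eq:tuning}. Suppose that
\[
d_{\min}>a\lambda_2+4C\gamma\sqrt{s_*}\,\tau\qquad\text{and}\qquad n\gg\gamma^4(s_*\vee1)^2\log M .
\]
For all large $n$, with probability at least $1-8/M$, every oracle estimator $\widehat\bbeta$ is a local minimizer of $F$ on $\bbR^M$, and $\widehat\bth=\bU\widehat\bbeta$ is a local minimizer of $Q$ on $\bbR^{pK}$.
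\end{theorem}

Thus the constraint $\cB_R$ is inactive. The probability tends to one in the high-dimensional regime $M\to\infty$. This regime is implicit in the original statement: for fixed $p$ and $K$ the tuning parameters are $O(n^{-1/2})$, no larger in order than the noise that they have to suppress. The same estimator attains the rates of \citet[Theorem~3.2]{geng2026}.

\begin{theorem}[Convergence rates and group recovery]\label{thm:rate}
On the event of Theorem~\ref{thm:oracle}, every such $\widehat\bth$ has the following properties.\\
(1) Its errors satisfy
\[
\max_k\|\widehat\bth_k-\bth_k^*\|_2\le C\frac{\cG_{\max}}{\cG_{\min}}\sqrt{\frac{s_*\log M}{n}},\qquad
\max_k\|\widehat\bth_k-\bth_k^*\|_1\le C\frac{\cG_{\max}^2}{\cG_{\min}^2}\sqrt{\frac{s_*^2\log M}{n}}.
\]
(2) For each $j$, the level sets of $k\mapsto\widehat\theta_{kj}$ are exactly $\cG^j_1,\dots,\cG^j_{M_j}$.
\end{theorem}

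Neither proof uses the fourth-moment bound or the upper eigenvalue bound. When each covariate has a single group, $\gamma=1$ and $M=p$, and we recover the rates of a pooled sample.

\begin{corollary}[Homogeneous model]
If in addition $\bth_1^*=\dots=\bth_K^*$, then on the same event $\widehat\bth_1=\dots=\widehat\bth_K$, with $\ell_2$ error at most $C\sqrt{(s_*\log p)/n}$ and $\ell_1$ error at most $Cs_*\sqrt{(\log p)/n}$.
\end{corollary}

\subsection{The unconstrained oracle estimator and the tuning constants}

\citet[Section~2]{geng2026} derive their loss by approximating the density of an exceedance by a Pareto density. If that approximation holds even up to a constant factor, then $\log(y_i/w_k)$ has a bounded density. This is enough to dispense with the ball.

\begin{theorem}[Unconstrained oracle estimator]\label{thm:global}
In the setting of Theorem~\ref{thm:oracle}, suppose that the variables $\log(y_i/w_k)$, $i\in I_k$, have densities bounded by a common constant. With probability $1-O(1/M+1/n)$, the criterion $F$ attains its minimum over $\bbR^M$, and the conclusions of Theorems~\ref{thm:oracle} and~\ref{thm:rate} hold for every global minimizer $\widehat\bbeta$.
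\end{theorem}

The expansion \eqref{eq:hall} alone allows a few responses to lie extremely close to the threshold. Fitting them can lower the loss by more than a bounded penalty charges. Part (1) below exploits this, and part (2) explains why \eqref{eq:tuning} has two constants.

\begin{proposition}[Failure of the literal readings]\label{prop:examples}
Take $K=2$ and the SCAD penalty. Each statement below holds, with probability tending to one, in a sequence of models that satisfy Assumptions~\ref{as:group} and~\ref{as:design} with absolute constants and have $p\asymp n$, $s_*\le4$ and $d_{\min}\ge2$.\\
(1) For any given $c,c'>0$: no global minimizer $\widehat\bbeta$ of $F$ on $\bbR^M$ makes $\bU\widehat\bbeta$ a local minimizer of $Q$, and every one has $\|\widehat\bbeta-\bbeta^*\|_2\ge1$.\\
(2) For any given $c=c'>0$ and $C>0$: although the tails are exactly Pareto, $Q$ has no local minimizer $\bU\bbeta$ with $\|\bbeta-\bbeta^*\|_1\le C\tau$.
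\end{proposition}

\section{Conclusion and discussion}\label{sec:conclusion}

The oracle property of federated tail index regression follows from entrywise bounds on the score and the Hessian at the true parameter. The entrywise error of the Hessian is of order $\tau$, and on an $\ell_1$ ball its effect is at most a multiple of $\tau\|\widehat\bbeta-\bbeta^*\|_1$. The penalty must absorb a term of this size anyway to control the score, so a finer analysis of the curvature is unnecessary.

Lemmas~\ref{lem:rate} and~\ref{lem:fusion} do not use the form of the loss and apply to other smooth losses with sparsity and fusion penalties. Our constants are not optimized. Unbounded covariates and data-dependent thresholds, which lie outside the original theorem, would need further arguments.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

Sections~\ref{sec:lemmas} and~\ref{sec:mainproof} prove Theorems~\ref{thm:oracle} and~\ref{thm:rate} and do not depend on the later sections. Throughout, $n$ is large. The sample size condition says that $\gamma^2(s_*\vee1)\tau\to0$, and we may assume $M>8$.

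\section{Auxiliary lemmas}\label{sec:lemmas}

For $i\in I_k$ put $E_i=\alpha_k(\bx_i)\log(y_i/w_k)$ and $\bz_i=\bU_k^\T\bx_i$, so that $\|\bz_i\|_\infty\le C_x$. With $u_i=\bz_i^\T\bde$,
\begin{equation}\label{eq:excess}
L(\bbeta^*+\bde)-L(\bbeta^*)=\frac1n\sum_{i=1}^n\{E_i(e^{u_i}-1)-u_i\}.
\end{equation}
Let $\bH=n^{-1}\sum_iE_i\bz_i\bz_i^\T$ and $\bGam=n^{-1}\sum_i\bbE\bz_i\bz_i^\T$. By Assumption~\ref{as:design}(iii) and (iv),
\begin{equation}\label{eq:Gamma}
\bde^\T\bGam\bde\ge\frac1{C_\Sigma}\sum_k\frac{n_k}{n}\|\bU_k\bde\|_2^2
=\frac1{C_\Sigma}\sum_\ell\delta_\ell^2\sum_{k\in\cG_\ell}\frac{n_k}n\ge\kappa_0\|\bde\|_2^2,\qquad\kappa_0=\frac{C_G}{C_\Sigma}.
\end{equation}

We use Bernstein's inequality in the following form \citep[Theorem~2.10]{blm2013}. If the $W_i$ are independent and $\sum_i\bbE|W_i|^m\le m!\,\nu b^{m-2}/2$ for all integers $m\ge2$, then $|\sum_i(W_i-\bbE W_i)|\le\sqrt{2\nu t}+bt$ with probability at least $1-2e^{-t}$.

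\begin{lemma}[Sums at the true parameter]\label{lem:event}
There is a constant $B$ such that, with probability at least $1-8/M$,
\begin{gather}
\Big\|\frac1n\sum_{i=1}^n(E_i-1)\bz_i\Big\|_\infty\le B\tau,\qquad\|\bH-\bGam\|_\infty\le B\tau,\label{eq:pooled}\\
\max_k\Big\|\frac1n\sum_{i\in I_k}(E_i-1)\bx_i\Big\|_\infty\le B\varrho_n,\qquad\max_k\Big|\frac1n\sum_{i\in I_k}(E_i-1)\Big|\le B\varrho_n.\label{eq:client}
\end{gather}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:design}(v), the braces in \eqref{eq:hall} equal $c_{0k}(\bx)\{1+O(\tau)\}$ uniformly in $t\ge w_k$. Taking a ratio of two tail probabilities gives, uniformly in $t\ge0$,
\begin{equation}\label{eq:tail}
\bbP(E_i>t\mid\bx_i)=e^{-t}\{1+O(\tau)\}.
\end{equation}
Integration yields $\bbE(E_i\mid\bx_i)=1+O(\tau)$ and $\bbE E_i^m\le2\,m!$, whence $\bbE(1+E_i)^m\le2e\,m!$. In particular, every entry to be bounded has expectation $O(\tau)$.

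After centering, each entry has the form $n^{-1}\sum_{i\in I}(W_i-\bbE W_i)$ with $|W_i|\le b(1+E_i)$ and $b=1\vee C_x^2$. Bernstein's inequality with $\nu=4eb^2|I|$ bounds its absolute value by
\begin{equation}\label{eq:bern}
b\big(5\sqrt{|I|t}+t\big)/n
\end{equation}
with probability at least $1-2e^{-t}$. For the $M+M^2$ entries in \eqref{eq:pooled}, take $t=3\log M$; then \eqref{eq:bern} is $O(\tau)$. For the $(p+1)K$ entries in \eqref{eq:client}, take $t=2\log(pK)$; then \eqref{eq:bern} is $O(\varrho_n)$, because $p\le M$ and $K\le n$ give $t/n=O(\tau)$. Each of the two union bounds costs at most $4/M$.
\end{proof}

The other two lemmas are deterministic.

\begin{lemma}[Error bound]\label{lem:rate}
Let $\kappa,A>0$, $\epsilon=1\wedge\{\kappa/(2v)\}$ and $c\ge2A/\epsilon$. Let $\widehat\bbeta=\bbeta^*+\bde$ be a local minimizer of $F$ on a convex set containing $\bbeta^*$, and suppose that
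\begin{equation}\label{eq:key}
\bde^\T\nabla L(\widehat\bbeta)\ge\kappa\|\bde\|_2^2-A\tau\|\bde\|_1 .
\end{equation}
Then, for a constant $C$ depending only on $\kappa$, $A$ and $c$,
\begin{equation}\label{eq:rates}
\|\bde\|_2\le C\gamma\sqrt{s_*}\,\tau,\qquad\|\bde\|_1\le C\gamma^2s_*\tau .
\end{equation}
\end{lemma}

\begin{proof}
The weights $\omega_\ell=|\cG_\ell|/K\le1$ satisfy $c\tau\le\omega_\ell\lambda_1\le c\gamma\tau$. The one-sided derivative of $F$ at $\widehat\bbeta$ in the direction $-\bde$ is nonnegative. Since $p_{\lambda_1}$ is $\lambda_1$-Lipschitz and $\widehat\beta_\ell=\delta_\ell$ for $\ell\notin\cA$, this gives
\[
\bde^\T\nabla L(\widehat\bbeta)+\sum_{\ell\notin\cA}\omega_\ell|\delta_\ell|\,p'_{\lambda_1}(|\delta_\ell|)\le c\gamma\tau\|\bde_\cA\|_1,
\]
where terms with $\delta_\ell=0$ are zero. Each term of the sum is nonnegative, so we may keep only the fraction $\epsilon$ of it. By \eqref{eq:pen},
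\[
\omega_\ell\,t\,p'_{\lambda_1}(t)\ge\epsilon\,\omega_\ell\,t\,p'_{\lambda_1}(t)\ge\epsilon(c\tau t-vt^2)\ge2A\tau t-\frac\kappa2t^2 .
\]
Insert this bound and \eqref{eq:key}, and use $2A\le c\gamma$:
\[
\frac\kappa2\|\bde\|_2^2+A\tau\|\bde\|_1\le(2A+c\gamma)\tau\|\bde_\cA\|_1\le2c\gamma\sqrt{s_*}\,\tau\|\bde\|_2 .
\]
The first term on the left gives $\|\bde\|_2\le(4c/\kappa)\gamma\sqrt{s_*}\,\tau$. The second then gives $\|\bde\|_1\le\{8c^2/(\kappa A)\}\gamma^2s_*\tau$.
\end{proof}

\begin{lemma}[Averaging within groups]\label{lem:fusion}
Let $\widehat\bbeta$ be a local minimizer of $F$ on $\bbR^M$ whose values on distinct groups of any one covariate differ by more than $a\lambda_2$. If $\widehat\bth=\bU\widehat\bbeta$ satisfies
\begin{equation}\label{eq:dual}
\lambda_2>\lambda_1+\frac{2K}{\cG_{\min}}\|\nabla\cL_n(\widehat\bth)\|_\infty,
\end{equation}
then $\widehat\bth$ is a local minimizer of $Q$.
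\end{lemma}

\begin{proof}
Choose $g>\|\nabla\cL_n(\widehat\bth)\|_\infty$ with $\lambda:=\lambda_1+2Kg/\cG_{\min}<\lambda_2$. Let $W(\bth)$ be the sum of $|\theta_{kj}-\theta_{k'j}|$ over all $j$ and all $k<k'$ in a common group of covariate $j$. On a small enough cube centered at $\widehat\bth$, we have $\|\nabla\cL_n\|_\infty\le g$, the fusion terms between groups are constant by Assumption~\ref{as:penalty}(v), and the fusion terms within groups total at least $\lambda W(\bth)/K$ by \eqref{eq:pen}.

For $\bth$ in the cube, let $\bar\bbeta$ be its vector of group averages. Then $\bU\bar\bbeta$ also lies in the cube. Any $m$ numbers $t_k$ with mean $\bar t$ satisfy $\sum_k|t_k-\bar t|\le(2/m)\sum_{k<k'}|t_k-t_{k'}|$, and both sides vanish if $m=1$. Hence $\|\bth-\bU\bar\bbeta\|_1\le\{1\wedge(2/\cG_{\min})\}W(\bth)$, and
\[
Q(\bth)-Q(\bU\bar\bbeta)\ge\frac\lambda KW(\bth)-\Big(\frac{\lambda_1}K+g\Big)\|\bth-\bU\bar\bbeta\|_1\ge0 .
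\]
Finally, $Q(\bU\bar\bbeta)-Q(\widehat\bth)=F(\bar\bbeta)-F(\widehat\bbeta)\ge0$ if the cube is small enough.
\end{proof}

\section{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:rate}}\label{sec:mainproof}

Work on the event of Lemma~\ref{lem:event}, and let $\widehat\bbeta=\bbeta^*+\bde$ be an oracle estimator.

\medskip\noindent\textbf{Step 1: rates.}
Since $\|\bde\|_1\le2R$, we have $|u_i|\le2RC_x$ and therefore $u_i(e^{u_i}-1)\ge e^{-2RC_x}u_i^2$. By \eqref{eq:excess}, \eqref{eq:Gamma} and \eqref{eq:pooled},
\begin{align*}
\bde^\T\nabla L(\widehat\bbeta)&=\frac1n\sum_iE_iu_i(e^{u_i}-1)+\frac1n\sum_i(E_i-1)u_i\\
&\ge e^{-2RC_x}\bde^\T\bH\bde-B\tau\|\bde\|_1\\
&\ge e^{-2RC_x}\kappa_0\|\bde\|_2^2-(2R+1)B\tau\|\bde\|_1 .
\end{align*}
This is \eqref{eq:key} with constants that do not depend on $c$. For large $c$, Lemma~\ref{lem:rate} gives \eqref{eq:rates}.

\medskip\noindent\textbf{Step 2: groups.}
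Each $\widehat\bth_k-\bth_k^*$ is a subvector of $\bde$, so \eqref{eq:rates} proves Theorem~\ref{thm:rate}(1). The vector $\widehat\bth$ is constant on each group, and its values on distinct groups of one covariate differ by at least $d_{\min}-2\|\bde\|_2>a\lambda_2$. This proves Theorem~\ref{thm:rate}(2).

\medskip\noindent\textbf{Step 3: local minimality.}
By \eqref{eq:rates}, $\|\bde\|_1\to0$. Thus $\widehat\bbeta$ is interior to $\cB_R$ and is a local minimizer of $F$ on $\bbR^M$. Also $|e^{u_i}-1|\le2C_x\|\bde\|_1$. The $k$th block of $\nabla\cL_n(\widehat\bth)$ is $n^{-1}\sum_{i\in I_k}(E_ie^{u_i}-1)\bx_i$, so \eqref{eq:client}, \eqref{eq:rates} and the definition of $\varrho_n$ give
\[
\|\nabla\cL_n(\widehat\bth)\|_\infty\le B\varrho_n+2C_x^2\|\bde\|_1\Big(\frac{n_{\max}}n+B\varrho_n\Big)\le2(B+C_x^2C)\varrho_n .
\]
Hence \eqref{eq:dual} holds for $c'>4(B+C_x^2C)$, and Lemma~\ref{lem:fusion} proves Theorem~\ref{thm:oracle}.\qed

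\section{Proof of Theorem~\ref{thm:global}}

Only Step~1 has to be replaced: we need \eqref{eq:key} at a global minimizer. Put $\phi(u)=e^u-1-u\ge0$ and $V(\bde)=n^{-1}\sum_iE_i\phi(u_i)$. The excess loss \eqref{eq:excess}, which we call $D(\bde)$, has two expressions:
\begin{equation}\label{eq:D}
D(\bde)=V(\bde)+\frac1n\sum_i(E_i-1)u_i=\frac1n\sum_i\{\phi(u_i+\log E_i)-\phi(\log E_i)\}.
\end{equation}
The density bound, the bounds on $\alpha_k$ and \eqref{eq:tail} imply that $E_i$ and $\log E_i$ have bounded second moments. By Chebyshev's inequality, the averages of $E_i$ and of $\phi(\log E_i)$ are at most a constant $\Lambda$ with probability $1-O(1/n)$. We work on this event and that of Lemma~\ref{lem:event}. In particular, $D\ge-\Lambda$ everywhere.

\medskip\noindent\textbf{Curvature on a lattice.}
We have $\phi(u)\ge(u^2\wedge1)/3$ and $\bbP(E_i>1\mid\bx_i)\ge1/(2e)$. Hence $1-\bbE e^{-E_i\phi(u_i)}\ge\bbE(u_i^2\wedge1)/(12e)$. Let $\eta=1\wedge\{\kappa_0/(2C_x)\}$ and note that $u^2\wedge1\ge\eta u^2-\eta^2u^4$. For $\|\bde\|_2\le1$, \eqref{eq:Gamma} and Assumption~\ref{as:design}(ii) then give $n^{-1}\sum_i\bbE(u_i^2\wedge1)\ge\eta\kappa_0\|\bde\|_2^2/2$. By independence, and because $V$ is nondecreasing along rays from the origin, there is a constant $\kappa\in(0,1]$ such that
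\[
\bbE e^{-nV(\bde)}\le\exp\{-2\kappa n(\|\bde\|_2^2\wedge1)\}\qquad\text{for all }\bde .
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:lattice}
V(\bde)\ge2\kappa(\|\bde\|_2^2\wedge1)-2\tau\|\bde\|_1
\end{equation}
fails at a given $\bde$ with probability at most $M^{-2\|\bde\|_1/\tau}$, and it holds at $\bde=\boldsymbol0$. Over the nonzero points of $\tau\mathbb Z^M$, these probabilities sum to at most $\{1+2/(M^2-1)\}^M-1=O(1/M)$. We may therefore assume \eqref{eq:lattice} on the whole lattice.

\medskip\noindent\textbf{Rounding.}
We claim that, for a constant $A'\ge1$,
\begin{equation}\label{eq:V}
V(\bde)\ge\kappa\|\bde\|_2^2-A'\tau\|\bde\|_1\qquad\text{whenever }\|\bde\|_2\le1 .
\end{equation}
Put $\sigma=\tau\|\bde\|_1$. The claim is trivial unless $\sigma\le1$ and $V(\bde)\le1$. Keep the data fixed and let $\tilde\delta_\ell=\tau\operatorname{sgn}(\delta_\ell)\pi_\ell$, where the $\pi_\ell$ are independent Poisson variables with means $|\delta_\ell|/\tau$. Then
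\[
\bbE_\pi\tilde\bde=\bde,\qquad\bbE_\pi\|\tilde\bde\|_1=\|\bde\|_1,\qquad\bbE_\pi\|\tilde\bde-\bde\|_2^2=\sigma,\qquad
\bbE_\pi e^{\bz_i^\T\tilde\bde}\le e^{u_i+C_x^2\sigma}.
\]
The last bound follows from the Poisson generating function and $e^t-1\le t+t^2$ for $|t|\le1$. Since $e^u\le2\phi(u)+2$,
\[
\bbE_\pi V(\tilde\bde)-V(\bde)\le(e^{C_x^2\sigma}-1)\,\frac1n\sum_iE_ie^{u_i}\le(e^{C_x^2\sigma}-1)(2+2\Lambda)=O(\sigma).
\]
Also $\|\tilde\bde\|_2^2\wedge1\ge\|\bde\|_2^2/2-\|\tilde\bde-\bde\|_2^2$. Averaging \eqref{eq:lattice} at $\tilde\bde$ now proves \eqref{eq:V}. With $A=A'+B$, \eqref{eq:D} and \eqref{eq:pooled} give
\begin{equation}\label{eq:Dlower}
D(\bde)\ge\kappa\|\bde\|_2^2-A\tau\|\bde\|_1\qquad\text{whenever }\|\bde\|_2\le1 .
\end{equation}

\medskip\noindent\textbf{Excluding distant points.}
Note that $P(\bbeta^*)\le c\gamma\tau C_\beta\to0$. Suppose that $F(\bbeta^*+\bde)\le F(\bbeta^*)$ and $\|\bde\|_2>1$, and put $\bh=\bde/\|\bde\|_2$. By convexity, $D(\bh)\le D(\bde)/\|\bde\|_2\le P(\bbeta^*)\to0$. On the other hand, $D\ge-\Lambda$, the monotonicity of the penalty and \eqref{eq:pen} give
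\[
\Lambda+1\ge P(\bbeta^*+\bde)\ge\sum_{\ell\notin\cA}\omega_\ell\,p_{\lambda_1}(|h_\ell|)\ge c\tau\|\bh_{\cA^c}\|_1-\frac v2 .
\]
So $\tau\|\bh\|_1\le(\Lambda+1+v/2)/c+\tau\sqrt{s_*}$. For large $c$, \eqref{eq:Dlower} gives $D(\bh)\ge\kappa/2$, a contradiction.

The set $\{F\le F(\bbeta^*)\}$ is therefore compact, and every global minimizer $\widehat\bbeta=\bbeta^*+\bde$ has $\|\bde\|_2\le1$. Convexity gives $\bde^\T\nabla L(\widehat\bbeta)\ge D(\bde)$, so \eqref{eq:Dlower} implies \eqref{eq:key}. Lemma~\ref{lem:rate} and Steps~2 and~3 of Section~\ref{sec:mainproof} finish the proof.\qed

\section{Proof of Proposition~\ref{prop:examples}}

In both examples $n_1=n_2=n/2$, $w_k=\sqrt n$, $c_{0k}=\zeta_k=1$ and $c_{1k}=0$. We specify the law of the covariates given exceedance; weighting it by $w_k^{\alpha_k(\bx)}$ gives the corresponding marginal law. Recall that SCAD has slope $\lambda$ on $(0,\lambda)$.

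\medskip\noindent\textbf{Part (1).}
Let $p=n+3$ and $\bth_k^*=(3-(-1)^k,1,1,0,\dots,0)^\T$. An observation is of type I or type II with equal probability. For type I, $x_2$ and $x_3$ are independent and uniform on $[-1,1]$, $x_1=(-1)^k(x_2+x_3)$, and the other covariates vanish. For type II, all covariates are independent and uniform on $[-1,1]$. The $E_i$ are standard exponential and independent of the covariates, except that on type II any value below $n^{-3/4}$ is replaced by $e^{-q}$. Here $q=q_n\ge\log n$ is chosen below. The remainder in \eqref{eq:hall} is at most $n^{-3/4}$ in absolute value and vanishes outside $[w_k,2w_k]$, so it is $O(t^{-3/2})$ uniformly. All the assumptions hold. The statements that follow hold with probability tending to one.

Let $m$ be the number of type II observations, and let $T\neq\varnothing$ be the set of modified ones. Put $\bar p=\max p_{\lambda_1}\asymp(\log n)/n$. Write $\bbeta=(\bb,\bh)\in\bbR^4\times\bbR^n$, where $b_1=\theta_{11}$ and $b_2=\theta_{21}$ have weight $1/2$ in $P$, and $b_3,b_4$ are the common coefficients of $x_2,x_3$. Let $L_{\rm I}(\bb)$ be the type I part of the loss minus its minimum. After subtracting a constant,
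\[
F=G(\bb)+\frac1n\sum_{\text{type II}}\phi(u_i+\log E_i)+\sum_jp_{\lambda_1}(|h_j|),\qquad G(\bb)=L_{\rm I}(\bb)+P(\bb,\boldsymbol0).
\]

We first minimize $G$. The function $L_{\rm I}$ depends only on $\psi=(b_1-b_3,\,b_2+b_3,\,b_4-b_3)$. In $\psi$ it is a convex, correctly specified negative log-likelihood with nonsingular information and true value $(3,3,0)$. Hence $\min G\le G(3,3,0,0)=\bar p+O_P(1/n)<2\bar p$, and any $\bb$ with $G(\bb)\le G(3,3,0,0)$ has $\psi=(3,3,0)+o_P(1)$. For such a $\bb$, $|b_3|>1$ would imply $|b_4|>1/2$ and cost $2\bar p$. So $|b_3|\le1$ and $b_1,b_2>1$, the minimum of $G$ is attained, and
\[
L_{\rm I}(\bb)+p_{\lambda_1}(|b_3|)+p_{\lambda_1}(|b_4|)=O_P(1/n).
\]
Consequently $|b_3|,|b_4|<\lambda_1$ and $\nabla L_{\rm I}(\bb)=O_P(n^{-1/2})=o_P(\lambda_1)$. At a minimizer this forces $b_3=b_4=0$. Then $b_1$ and $b_2$ are maximum likelihood estimators of the value $3$ from independent continuous samples. Thus
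\begin{equation}\label{eq:b}
b_3=b_4=0,\qquad\partial L_{\rm I}/\partial b_1=0,\qquad0<|b_1-b_2|<\lambda_2 .
\end{equation}

We next minimize $F$. A vector $\bh$ with $m$ nonzero entries can make the type II sum vanish, so some $\bbeta$ has $F(\bbeta)\le\min G+m\bar p$. Consider any such $\bbeta$, and let $J=\{\ell:|\beta_\ell|\ge a\lambda_1\}$. Fix the sample and let $q\to\infty$. Boundedness of $F$ forces $(u_i)_i=q\boldsymbol1_T+O(1)$, so $\boldsymbol1_T$ is within $O(1/q)$ of the span of the design columns $(z_{i\ell})_i$, $\ell\in J$. There are finitely many sets $J$, so $\boldsymbol1_T$ lies in this span once $q$ is large. Choose a deterministic $q_n$ for which this holds with probability tending to one.

Since $\boldsymbol1_T$ vanishes on type I, the coefficients of the four $\bb$-columns in its representation are a multiple of $(1,-1,1,1)$. On type II, this combined column and the $\bh$-columns are independent vectors with densities in $\bbR^m$, and are independent of $T$. Almost surely, at least $m$ of them are needed to represent $\boldsymbol1_T$. If the combined column is used, then $P(\bbeta)\ge(3+m-1)\bar p$, which is too large. So $J$ contains at least $m$ coordinates of $\bh$. It follows that $\bb$ minimizes $G$ and that the type II sum vanishes.

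This describes every global minimizer of $F$. By \eqref{eq:b}, its error in $b_3$ is $1$. At $\bU\bbeta$, the loss and the sparsity penalty have derivative zero in $\theta_{11}$, while the fusion penalty has derivative $\pm\lambda_2/2$. Hence $\bU\bbeta$ is not a local minimizer of $Q$.

\medskip\noindent\textbf{Part (2).}
Let $p=n$ and $\bth_1^*=\bth_2^*=(\lambda_1/2,0,\dots,0)^\T$, with exact Pareto tails. For independent random signs $\xi_j$, take $x_2=\xi_2+12(-1)^k\xi_1$ and $x_j=\xi_j$ for $j\ne2$. Here $\varrho_n=\tau$, so $c'=c$ gives $\lambda_2=2\lambda_1=2c\tau$.

Suppose that $\bU(\bbeta^*+\bde)$ is a local minimizer of $Q$ with $\|\bde\|_1\le C\tau$, and let $g_{kj}=\partial\cL_n/\partial\theta_{kj}$ at that point. For $j=1,2$, the score at the truth is $O_P(n^{-1/2})$. A Taylor expansion, with \eqref{eq:bern} applied to the entries of each client's Hessian, gives $g_{kj}=(\bSig^{(k)}\bde)_j/2+o_P(\tau)$ uniformly in such $\bde$. Thus
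\[
g_{22}-g_{12}=12\delta_1+o_P(\tau),\qquad g_{11}+g_{21}=\delta_1+o_P(\tau).
\]
Local minimality requires $|g_{kj}|\le(\lambda_1+\lambda_2)/2=3\lambda_1/2$. The first relation then gives $|\delta_1|\le\lambda_1/4+o_P(\tau)$, so $0<\beta_1^*+\delta_1<\lambda_1$. Varying $\theta_{11}$ and $\theta_{21}$ together now gives $g_{11}+g_{21}=-\lambda_1$, which contradicts the second relation.\qed

\end{document}
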